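# An Exponential Lower Bound for Linear Learners with Four Halfspace Experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the competency model of Helmbold, Kwek and Pitt, each expert is reliable on an unknown region, and the regions together cover the instance space. Those authors learn regions given by disjunctions by running WINNOW on a fixed set of features, and ask whether their approach extends to halfspaces. We show that the method of fixed features extends to three experts and no further.

Call a deterministic learner *linear* if it predicts from a table of past counterexamples and, failing that, by a threshold function of fixed features of the instance and the experts' predictions. For three experts on $\{0,1\}^n$, an efficient linear learner exists. For four experts, the number of features times the number of mistakes must be $2^{\Omega(\sqrt n)}$. This holds even if the experts are constant, never err in their regions, and cover the whole cube. The reason is that the functions which are at once a union of two halfspaces and an intersection of two halfspaces have dimension complexity $2^{\Omega(\sqrt n)}$. If the regions need only cover the instances that can occur, the bound becomes $2^{\Omega(n)}$. These bounds are unconditional, but they apply only to linear learners.

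## 1 Introduction

### 1.1 The Reach of Linear Threshold Techniques for a Pool of Experts

In [HKP97], Helmbold, Kwek and Pitt consider on-line prediction with a pool of experts in which no single expert is good, but every instance lies in the competency region of some expert. When the regions are disjunctions, they take as features the conjunctions of one literal with one expert's prediction, and apply Littlestone's WINNOW [Lit88]. Since WINNOW also learns linear threshold functions, they ask whether regions of that kind can be handled too. They give the following evidence that this is difficult.

**Theorem 1.** [HKP97] *Learning the competency class of conjunctions over $\{0,1\}^n$, and hence that of halfspaces, is at least as hard as learning decision trees in the mistake bound model.* □

Decision trees are now known to be hard to learn under a lattice assumption [Var26]. However, the reduction spends one expert on each leaf, so it gives no hardness for a pool of fixed size.

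Consider four experts, two of whom always predict $+1$ and two of whom always predict $-1$. If each is correct on a halfspace, the target is a union of two halfspaces. Unions of two halfspaces, or equivalently intersections, are known to resist linear methods. Sherstov [She13] showed that a polynomial with the correct signs may need degree $\Omega(n)$. Bun, Mande and Thaler [BMT21] showed that $n^{\Omega(\log n)}$ features are needed, however they are chosen. Recently Bun and Juvekar [BJ26] raised this to $2^{\Omega(\sqrt n)}$.

These results do not settle our question, because a covering promises more: the *complement* of the target is also a union of two halfspaces. Such a promise can be very helpful. We shall see that it removes the difficulty when there are three experts, and also when any fixed number of experts have disjoint regions. Our main result is that four overlapping regions still require $2^{\Omega(\sqrt n)}$ features.

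### 1.2 The Competency Model and Linear Learners

Labels and predictions take values in $\{-1,+1\}$. A *halfspace* is a set $\{x\in\{0,1\}^n:h(x)>0\}$, where $h$ is an affine form with integer coefficients. Its *weight* $\|h\|$ is the sum of the absolute values of the coefficients, including the constant term.

A *task* consists of an effective instance space $\mathcal X\subseteq\{0,1\}^n$, a target $f$, experts $E_1,\dots,E_k$, and halfspaces $c_1,\dots,c_k$ whose union contains $\mathcal X$. The target and the experts are boolean functions on $\mathcal X$. The task is *total* if $\mathcal X=\{0,1\}^n$. Both total and non-total tasks are considered in [HKP97]. The *incompetence* of the task is

$$\eta=\sum_{i=1}^k\bigl|\{x\in c_i\cap\mathcal X:E_i(x)\ne f(x)\}\bigr|,$$

and the task is *completely competent* if $\eta=0$. In each trial the learner receives some $x\in\mathcal X$ and the vector $E(x)=(E_1(x),\dots,E_k(x))$. It makes a prediction and is then told $f(x)$. It knows neither the regions nor $\mathcal X$.

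A *linear learner with $r$ features* is a deterministic learner with a fixed map $\phi:\{0,1\}^n\times\{-1,+1\}^k\to\mathbb R^r$. Before each trial it holds a weight vector $v$, a threshold, and a table of the instances on which it has erred. If $x$ is in the table, it predicts the stored label. Otherwise it compares $\langle v,\phi(x,E(x))\rangle$ with the threshold. We place no restriction on $\phi$, on the update rule, or on the running time. The learner of [HKP97, Theorem 9] is linear.

The *dimension* of a family of tasks is the least $r$ for which there is a map $\phi$ as above such that every task in the family has a vector $v$ with

$$f(x)\,\langle v,\phi(x,E(x))\rangle>0\qquad\text{for all }x\in\mathcal X.$$

For total tasks with fixed constant experts, this is the usual dimension complexity, or sign-rank, of the class of targets. The following property shows that a table cannot make up for a large dimension.

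**Property 2.** *If a linear learner with $r$ features makes at most $M$ mistakes on every sequence of trials from every task in a family, then the family has dimension at most $(r+1)(2M+1)$.*

*Proof:* Fix a task, and present a misclassified instance for as long as one exists. In the end the learner's threshold function is wrong only on a set $B\subseteq\mathcal X$ of at most $M$ points. Move the threshold slightly, without changing any prediction, so that there are no ties. Number the points of the cube by distinct integers $\iota(x)$, and multiply the learner's affine function of $\phi$ by

$$\prod_{b\in B}\bigl((\iota(x)-\iota(b))^2-1/2\bigr).$$

This reverses the sign exactly on $B$. The product is a linear combination of the functions $\iota^j$ and $\iota^j\phi_l$, where $0\le j\le 2M$ and $1\le l\le r$. □

### 1.3 Organization of This Paper

In Section 2 we give an efficient linear learner for three experts, together with upper bounds on the dimension for larger pools.

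Section 3 contains the main construction. We exhibit five quadratic equations in nine unknowns whose *integer* solutions are covered consistently by four halfspaces, although no polynomial of low degree separates the two labels. The covering holds for an arithmetic reason: the sign of a divisor of a prime power $p^L$ can be read from its residue modulo $p-1$.

In Section 4 we pass from polynomials to arbitrary features. The established method [RS10, BMT21] needs a hard distribution that is spread over most inputs. Ours is confined to the solutions of a system of equations, so we use a different argument, which is effective when the degree bound is linear in the number of variables.

In Section 5 we prove the lower bounds for four constant, completely competent experts. The dimension is $2^{\Omega(\sqrt n)}$ for total tasks and $2^{\Omega(n)}$ for general tasks. For total tasks it remains superpolynomial when the halfspaces have polynomial weight. Section 6 lists open problems.

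Logarithms are to base 2 unless another base is shown. All constants hidden by asymptotic notation are absolute.

## 2 Learning the Halfspace Competency Class with Three Experts

Write $c_i=\{h_i>0\}$. Replacing $h_i$ by $2h_i-1$, we may assume that $h_i$ never vanishes on the cube.

Suppose $k\le3$. On any instance, either the experts agree or some expert $E_i$ is alone in its prediction. In the first case, follow the experts. In the second case, predict the sign of $E_i(x)h_i(x)$. This rule always copies an expert whose region contains $x$, because an instance outside $c_i$ lies in the region of one of the others. The rule is therefore wrong on at most $\eta$ instances, which we call *exceptional*. It is a threshold function of the $2^k(n+1)$ boolean features

$$\mathbf 1[E(x)=e]\quad\text{and}\quad x_j\,\mathbf 1[E(x)=e],\qquad e\in\{-1,+1\}^k,\ 1\le j\le n.$$

Maass and Turán [MT94] give a deterministic polynomial-time algorithm that learns halfspaces over $\{0,1\}^r$, using halfspaces as hypotheses, with at most $M_0=\mathrm{poly}(r)$ counterexamples. Run it on these features, and pass it only the trials on which we err. Restart it whenever it receives more than $M_0$ counterexamples or fails to produce a hypothesis within its time bound.

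Every abandoned run has received an exceptional instance. Because of the table, no instance is passed twice. Hence there are at most $\eta$ restarts and at most $(\eta+1)(M_0+1)$ mistakes. This proves the following theorem.

**Theorem 3.** *For at most three experts with halfspace regions, there is a linear learner with $O(n)$ features that makes at most $(\eta+1)\,\mathrm{poly}(n)$ mistakes. Its time per trial is polynomial in $n$ and $\eta$.* □

Two bounds for larger pools will be useful for comparison. Both concern completely competent tasks.

First, if the regions are disjoint, then $f(x)$ is the sign of $-\prod_{i:E_i(x)=+1}(-h_i(x))$. Such tasks have dimension at most $2^k(n+1)^k$.

Second, suppose $k=4$ and the regions have weight at most $W\ge2$. Once $E(x)$ is fixed, the target is a union of at most two regions, or the complement of such a union. A union of two halfspaces of weight $W$ is the sign of a polynomial of degree $O(\log W)$ [BRS95, KOS04]. The dimension is therefore at most

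$$16\sum_{j\le O(\log W)}\binom nj. \tag{1}$$

## 3 A Covering That No Polynomial of Low Degree Separates

From now on there are four constant experts, $E_1=E_2=+1$ and $E_3=E_4=-1$. Record the regions containing a point by a sign vector $s\in\{-1,+1\}^4$. A completely competent covering permits exactly six vectors, which we call *admissible*:

$$\begin{aligned}
\text{label }+1:&\quad(+,+,-,-),\quad(+,-,-,-),\quad(-,+,-,-);\\
\text{label }-1:&\quad(-,-,+,+),\quad(-,-,+,-),\quad(-,-,-,+).
\end{aligned}$$

Fix an integer $t\ge1$. Let $L=25t$, and let $p$ be the prime $251$. Let $Z$ be the set of integer solutions $\zeta=(z_0,z_1,\dots,z_4,z_1',\dots,z_4')$ of

$$z_iz_i'=p^L\qquad(i=1,2,3,4), \tag{2}$$

$$(1-z_1)(1-z_2)+(1-z_3)(1-z_4)=4+(p-1)z_0. \tag{3}$$

**Lemma 4.** *A vector $(z_1,\dots,z_4)$ extends to a point of $Z$ if and only if $z_i=s_ip^{e_i}$ for an admissible $s$ and integers $0\le e_i\le L$. All coordinates of points of $Z$ have absolute value at most $p^{2L}$.*

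*Proof:* Equations (2) can be satisfied exactly when each $z_i$ divides $p^L$, that is, when $z_i=s_ip^{e_i}$ with $s_i=\pm1$ and $0\le e_i\le L$. In that case $z_i\equiv s_i\pmod{p-1}$. So (3) can be solved for an integer $z_0$ exactly when

$$(1-s_1)(1-s_2)+(1-s_3)(1-s_4)\equiv4\pmod{250}.$$

The left side is $0$, $4$ or $8$. It equals $4$ precisely when exactly one of the pairs $(s_1,s_2)$ and $(s_3,s_4)$ is $(-,-)$, which means that $s$ is admissible. Finally, $|z_0|\le(8p^{2L}+4)/250\le p^{2L}$. □

Give each point of $Z$ the label of its sign vector. We say that a polynomial *separates* a labeled set if it is positive on the points labeled $+1$ and negative on those labeled $-1$.

The next lemma finds a place where one monomial outweighs all the others, as in the lopsidedness criterion for amoebas [Pur08]. The resulting obstruction by signs is of the kind used in the separation theory of semialgebraic sets [Brö88].

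**Lemma 5.** *No polynomial of degree at most $t$ separates $Z$.*

*Proof:* Suppose one does. Use (2) and (3) to eliminate $z_1',\dots,z_4'$ and $z_0$. This gives a nonzero Laurent polynomial

$$P(z_1,\dots,z_4)=\sum_\alpha a_\alpha z^\alpha,\qquad\alpha\in\{-t,\dots,2t\}^4,$$

which has the correct sign at every vector described in Lemma 4. For $e\in\mathbb R^4$ and $a_\alpha\ne0$, put

$$H_\alpha(e)=\log_p|a_\alpha|+\langle\alpha,e\rangle,\qquad H(e)=\max_\alpha H_\alpha(e).$$

Along a line parallel to an axis, $H$ is convex and piecewise linear, with integer slopes between $-t$ and $2t$. It therefore has at most $3t$ breakpoints on that line.

Let $\delta_i$ be the $i$th unit vector. Call $e\in\{1,\dots,L\}^4$ *bad in direction $i$* if $H$ is not affine on the segment from $e-\delta_i$ to $e+\delta_i$. Each breakpoint makes at most two points of its line bad, so at most a fraction $6t/L$ of the points are bad in a given direction. Since $24t<L$, some point $e$ is bad in no direction.

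Choose $\alpha^*$ with $H_{\alpha^*}(e)=H(e)$. On each of the four segments, $H-H_{\alpha^*}$ is affine, nonnegative, and zero at the midpoint. Hence it vanishes on the whole segment. Thus $H_\alpha(e\pm\delta_i)\le H_{\alpha^*}(e\pm\delta_i)$ for all $\alpha$ and $i$, which gives

$$H_\alpha(e)\le H_{\alpha^*}(e)-\|\alpha-\alpha^*\|_\infty.$$

At most $(2j+1)^4\le81^j$ exponent vectors are at distance $j$ from $\alpha^*$, and $\sum_{j\ge1}(81/251)^j<1$. So whenever $|z_i|=p^{e_i}$ for all $i$, the term with exponent $\alpha^*$ outweighs all the other terms together.

It follows that the label of every admissible $s$ is $\operatorname{sign}(a_{\alpha^*})\,s^{\alpha^*}$. Now the coordinatewise product of the three vectors labeled $+1$ is $(-,-,-,-)$, and so is the product of the three labeled $-1$. The product of the labels must then be the same for both triples. But these products are $+1$ and $-1$. □

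We next encode integers by bits in a way that gives polynomials no additional power. This device is due to Sherstov [She13]. We include a proof of the form we need.

**Lemma 6.** *There are a number $m=O(t)$, an integer affine form $A$ on $\{0,1\}^{2m+1}$ of weight $2^{O(t)}$, and probability distributions $\nu_a$ on $A^{-1}(a)$, one for each integer $|a|\le p^{2L}$, with the following property. For every polynomial $P$ of degree at most $t$, the expectation of $P$ under $\nu_a$ is a polynomial in $a$ of degree at most $\deg P$.*

*Proof:* Let $B=p^{2L}+1$ and $D=\sum_{j\le t}\binom mj$. Since $D\le(3m/t)^t$, taking $m$ to be a large enough constant multiple of $t$ ensures that $2^m>16B^2D^4$.

Choose $b_0,\dots,b_m$ independently and uniformly from $\{0,\dots,B-1\}$. For $x\in\{0,1\}^m$, put

$$b(x)=b_0+\sum_jb_jx_j,\qquad I_a(x)=B\cdot\mathbf 1[b(x)\equiv a\!\!\pmod B],\qquad\chi_S(x)=(-1)^{\sum_{j\in S}x_j}.$$

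For sets $S,S'$ of size at most $t$, let

$$G_a(S,S')=2^{-m}\sum_xI_a(x)\chi_S(x)\chi_{S'}(x).$$

The residues of the numbers $b(x)$ are uniform and pairwise independent. So $G_a(S,S')$ has mean $\mathbf 1[S=S']$ and variance at most $B2^{-m}$. Apply Chebyshev's inequality and a union bound over the $D^2$ entries and the $B$ residues. Since $16B^2D^42^{-m}<1$, we can fix $b$ so that every entry of every $G_a$ is within $1/(4D)$ of the corresponding entry of the identity matrix.

Then $G_a$ differs from the identity by an operator of norm at most $1/4$ on $\ell_1$. The solution $\gamma$ of $G_a\gamma=\delta_\emptyset$ therefore satisfies $\|\gamma-\delta_\emptyset\|_1\le1/3$. Hence

$$\mu_a(x)=2^{-m}I_a(x)\sum_{|S|\le t}\gamma_S\chi_S(x)$$

is nonnegative. By the choice of $\gamma$, it is a probability distribution whose moments up to degree $t$ are those of the uniform distribution.

For $x'\in\{0,1\}^{m+1}$, define $A(x,x')=b(x)-B\sum_jx_j'$. To sample from $\nu_a$, draw $x$ from $\mu_a$. Then $\kappa=(b(x)-a)/B$ is an integer between $0$ and $m+1$. Draw $x'$ uniformly from the strings with $\kappa$ ones, so that $A(x,x')=a$.

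Given $x$, a product of $j$ distinct bits of $x'$ has expectation $\binom\kappa j/\binom{m+1}j$, which is a polynomial of degree $j$ in $\kappa$. Averaging $P$ over $x'$ thus gives a polynomial in $(x,a)$ of degree at most $\deg P$. Its average under $\mu_a$ equals its average under the uniform distribution, and this is a polynomial in $a$ of degree at most $\deg P$. □

Encode each of the nine unknowns by its own block of bits. This gives $K=9(2m+1)=O(t)$ bits $u$ and an integer affine map $u\mapsto\zeta(u)$, whose coordinates have weight $2^{O(t)}$. Let

$$Y=\{u\in\{0,1\}^K:\zeta(u)\in Z\},$$

and for $u\in Y$ let $g(u)$ be the label of $\zeta(u)$.

**Lemma 7.** *No polynomial of degree at most $t$ separates $Y$.*

*Proof:* Suppose $P$ does. For $\zeta\in Z$, average $P$ over the product of the nine distributions $\nu_a$ given by the coordinates of $\zeta$. The average has the sign of the label of $\zeta$. By Lemma 6, applied to each monomial block by block, it is a polynomial in $\zeta$ of degree at most $t$. This contradicts Lemma 5. □

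## 4 From Polynomials to Arbitrary Features

In this section we write bits as $\pm1$, which does not affect degrees. As in the pattern matrix method [She11], we hide each relevant bit among $N$ candidates. An instance is an array $y\in\{-1,+1\}^{K\times N}$, and a vector $w\in[N]^K$ selects the bits

$$y(w)=(y_{1,w_1},\dots,y_{K,w_K}).$$

Let $\chi(u)=\prod_{i=1}^Ku_i$, and put $\chi_y(w)=\chi(y(w))$. We use two published results.

- **Forster's theorem** [For02]. Suppose we are given $J\ge d$ vectors in $\mathbb R^d$, any $d$ of which are linearly independent. After a common invertible linear map and a positive rescaling of each vector, they satisfy $\sum_j\beta_j\beta_j^{\mathsf T}=I$ and $\|\beta_j\|_2^2=d/J$ for all $j$.
- **Bonami's inequality** [Bon70]. If $P$ is a polynomial of degree at most $K$ in independent uniform signs and $q\ge2$, then $(\mathbb E|P|^q)^{1/q}\le(q-1)^{K/2}(\mathbb EP^2)^{1/2}$.

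We first need a bound for parity that is close to $N^K$. Forster's spectral bound gives only $N^{K/2}$, which would not suffice. The step of bounding a projected sign vector in the maximum norm is borrowed from Cohen and Peng's analysis of $\ell_1$ row sampling [CP15].

**Lemma 8.** *Let $N\ge4$, and let $U$ be a linear space of real functions on $[N]^K$. Suppose that for every $y$, some function in $U$ has the strict signs of $\chi_y$. Then $\dim U\ge(N/(4\log N))^K$.*

*Proof:* Let $d=\dim U$. Choose vectors $\beta_w\in\mathbb R^d$ such that $U$ consists of the functions $w\mapsto\langle c,\beta_w\rangle$. The hypothesis involves finitely many strict inequalities, so it survives a small perturbation of the $\beta_w$ into general position. It also survives the operations in Forster's theorem. We may therefore assume that $\Pi(w,w')=\langle\beta_w,\beta_{w'}\rangle$ is the orthogonal projection onto $U$, and that $\Pi(w,w)=d/N^K$.

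If $\theta\in U$ has the signs of $\chi_y$, then

$$\|\theta\|_1=\langle\theta,\chi_y\rangle=\langle\theta,\Pi\chi_y\rangle\le\|\theta\|_1\,\|\Pi\chi_y\|_\infty.$$

Hence $\|\Pi\chi_y\|_\infty\ge1$ for every $y$.

Now fix $w$ and let $y$ be uniform. The quantity $(\Pi\chi_y)(w)=\sum_{w'}\Pi(w,w')\chi_y(w')$ is a polynomial of degree $K$ in $y$. Distinct $w'$ give distinct monomials, so its second moment is $\sum_{w'}\Pi(w,w')^2=d/N^K$. By Bonami's inequality,

$$1\le\sum_w\mathbb E\,|(\Pi\chi_y)(w)|^q\le N^K\left(\frac{q^Kd}{N^K}\right)^{q/2}.$$

Take $q=\log N$. Then $N^{2K/q}=4^K$, and so $d\ge N^K/(4q)^K$. □

The next lemma uses features for $g$ to represent parity. It relies on the fact that multiplication by parity exchanges high and low degrees, as in [ABFR94].

**Lemma 9.** *There is an absolute constant $N_0$ such that the following holds for all $t\ge1$ and $N\ge N_0$. If vectors $\phi(y),v_w\in\mathbb R^r$ satisfy*

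$$g(y(w))\,\langle\phi(y),v_w\rangle>0\qquad\text{whenever }y(w)\in Y,$$

*then $r\ge N^{t/2}$.*

*Proof:* By Lemma 7 and linear programming duality, there is a nonzero function $\lambda\ge0$ on $Y$ such that $\psi=\lambda g$ is orthogonal to all polynomials of degree at most $t$. Extend $\psi$ by zero outside $Y$. Its Fourier expansion contains only monomials of degree greater than $t$. Hence $\psi^*=\chi\psi$ has degree at most $K-t$.

For $a\in\{-1,+1\}^K$, let $a\cdot y$ be the array obtained by multiplying row $i$ of $y$ by $a_i$. Thus $(a\cdot y)(w)$ is the coordinatewise product $a\cdot y(w)$. Define

$$F_y(w)=\sum_a\psi(a\cdot y(w))\,\langle\phi(a\cdot y),v_w\rangle.$$

A term is positive if $a\cdot y(w)$ is in the support of $\lambda$, and is zero otherwise. As $a$ varies, $a\cdot y(w)$ runs through the whole cube. So $F_y(w)>0$ for *every* $y$ and $w$. Consequently the function

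$$\theta_y(w)=\chi_y(w)F_y(w)=\sum_a\chi(a)\,\psi^*(a\cdot y(w))\,\langle\phi(a\cdot y),v_w\rangle$$

has the strict signs of $\chi_y$.

Let $U$ be spanned by all products of one coordinate of $v_w$ with a function of $K-t$ coordinates of $w$. This space does not depend on $y$, and it contains every $\theta_y$. Its dimension is at most $r\,2^KN^{K-t}$. Lemma 8 now gives

$$r\ge\frac{N^t}{(8\log N)^K}.$$

Since $K/t$ is bounded by an absolute constant, the right side is at least $N^{t/2}$ once $N$ exceeds an absolute constant. □

## 5 Hardness Results for Linear Learners with Four Experts

We return to bits in $\{0,1\}$, and begin with the case where only the effective instance space has to be covered.

**Theorem 10.** *There is a constant $C$ such that, for all $t\ge1$ and $n\ge Ct$, the completely competent tasks on subsets of $\{0,1\}^n$ with four constant experts and regions of weight at most $2^{Ct}$ have dimension at least $(n/t)^{t/4}$.*

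*Proof:* Let $N=\lfloor n/K\rfloor$, and regard $KN$ of the variables as an array $y$. For each $w\in[N]^K$, define a task by

$$\mathcal X=\{y(w)\in Y\},\qquad f=g(y(w)),\qquad c_i=\{z_i(y(w))>0\}\quad(i=1,\dots,4).$$

By Lemma 4, every point of $\mathcal X$ has an admissible sign vector. So the regions cover $\mathcal X$ and the task is completely competent. The regions have weight $2^{O(t)}$.

Set the unused variables to zero. Since the experts are constant, any feature map for these tasks satisfies the hypothesis of Lemma 9. For large enough $C$ we have $N\ge\max(N_0,\sqrt{n/t})$, and the bound follows. □

By (1), the dimension of this family is at most $(n/t)^{O(t)}$. Theorem 10 is therefore tight up to the constant in the exponent, throughout its range of weights.

To cover the whole cube, we merge all the equations defining $Y$ into one linear equation. We then give one side of its hyperplane to the first two experts and the other side to the last two.

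**Theorem 11.** *There is a constant $C$ such that, for all $t\ge1$ and $n\ge Ct^2$, the total, completely competent tasks on $\{0,1\}^n$ with four constant experts and regions of weight at most $2^{Ct^2}$ have dimension at least $(n/t^2)^{t/8}$.*

*Proof:* Let $N=\lfloor\sqrt n/K\rfloor$. An instance contains an array $y\in\{0,1\}^{K\times N}$. For each pair of cells in different rows, it also contains a *product bit* and a *sum bit*. This uses at most $K^2N^2\le n$ variables.

Call an instance *faithful* if every product bit is the product of its two cells, every sum bit is their sum modulo 2, and all unused variables are zero. Each array $y$ extends to exactly one faithful instance.

Fix $w\in[N]^K$ and write $u=y(w)$. For $i<j$, let $\pi_{ij}$ and $\sigma_{ij}$ be the product bit and the sum bit of the cells $(i,w_i)$ and $(j,w_j)$. We list integer affine forms $R_1,\dots,R_J$ of two kinds.

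1. For each $i<j$, take $u_i+u_j-2\pi_{ij}-\sigma_{ij}$. On the cube, this vanishes exactly when $\pi_{ij}=u_iu_j$ and $\sigma_{ij}=u_i\oplus u_j$.
2. For each of the five equations (2) and (3), take the difference of the two sides at $\zeta(u)$. Expand it, and replace $u_i^2$ by $u_i$ and $u_iu_j$ by $\pi_{ij}$.

If all these forms vanish at an instance, then $u\in Y$. Conversely, they all vanish at any faithful instance with $u\in Y$.

Put $\Gamma_1=1$ and $\Gamma_{j+1}=\Gamma_j(1+\|R_j\|)$, and let

$$\ell=\sum_{j=1}^J\Gamma_jR_j.$$

Since $\sum_{i<j}\Gamma_i\|R_i\|=\Gamma_j-1$, the last nonzero term at any point of the cube outweighs all the earlier terms together. Hence $\ell$ vanishes exactly where all the $R_j$ do. The forms of the first kind have weight 5, and the five others have weight $2^{O(t)}$. Therefore $\|\ell\|=2^{O(t^2)}$.

Regard $z_1,\dots,z_4$ as affine forms in $u$, and let $\Gamma=1+\max_i\|z_i\|$. Define the regions

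$$c_i=\{z_i+\Gamma\ell>0\}\quad(i=1,2),\qquad c_i=\{z_i-\Gamma\ell>0\}\quad(i=3,4).$$

They have weight $2^{O(t^2)}$. Consider any point of the cube, faithful or not.

- If $\ell>0$, the point lies in $c_1$ and $c_2$ only.
- If $\ell<0$, it lies in $c_3$ and $c_4$ only.
- If $\ell=0$, then $u\in Y$. The regions containing the point are given by the signs of $z_1,\dots,z_4$, which are admissible by Lemma 4.

Thus $c_1\cup c_2$ and $c_3\cup c_4$ partition $\{0,1\}^n$. Let $f_w$ be $+1$ on the first set and $-1$ on the second. This defines a total, completely competent task.

On the faithful extension of $y$, we have $f_w=g(y(w))$ whenever $y(w)\in Y$. So any feature map for these tasks, restricted to the faithful instances, satisfies the hypothesis of Lemma 9. For large enough $C$ we have $N\ge\max(N_0,(n/t^2)^{1/4})$, and the bound follows. □

The positive set of $f_w$ is the union of $c_1$ and $c_2$. It is also the intersection of the complements of $c_3$ and $c_4$, which are halfspaces too. We may assume $C\ge2$, and taking $t=\lfloor\sqrt{n/C}\rfloor$ gives a statement that does not mention experts.

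**Corollary 12.** *The class of subsets of $\{0,1\}^n$ that are both a union of two halfspaces and an intersection of two halfspaces has dimension complexity $2^{\Omega(\sqrt n)}$.* □

Finally, we apply Property 2. We use Theorem 11 with $t=\lfloor\sqrt{n/C}\rfloor$ and with $t=\lfloor\sqrt{(\log n)/C}\rfloor$, and Theorem 10 with $t=\lfloor n/C\rfloor$.

**Theorem 13.** *Suppose a linear learner with $r\ge1$ features has mistake bound $M\ge1$ for four constant, completely competent experts with halfspace regions over $n$ boolean variables.*

- *a) If the bound holds for all such total tasks, then $rM\ge2^{\Omega(\sqrt n)}$.*
- *b) If it holds for all such total tasks whose regions have weight at most $n$, then $rM\ge n^{\Omega(\sqrt{\log n})}$.*
- *c) If it holds for all such tasks, with arbitrary effective instance spaces, then $rM\ge2^{\Omega(n)}$.* □

The same bounds hold for larger pools, since further experts may be constant and have empty regions. Together with Theorem 3, this shows that a linear learner with polynomially many features and mistakes exists for the halfspace competency class exactly when there are at most three experts.

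## 6 Open Problems

**Problem 14.** For total, completely competent tasks with four experts, the dimension lies between $2^{\Omega(\sqrt n)}$ and $2^{O(n)}$. Which bound is correct? Our square root comes from the product bits in Theorem 11.

**Problem 15.** Can a learner that is not linear handle four halfspace experts in polynomial time? Our results do not exclude this. In the PAC model, intersections of two halfspaces on the cube can be learned in time $2^{\tilde O(\sqrt n)}$ without a fixed feature map [APS26, Lu26]. Does the covering promise make such algorithms faster?
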